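# Subtract, Then Project: A Short Proof of the Local Risk Expansion in Bures–Wasserstein Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression on Gaussian transport maps can incur a bias when the maps are computed from the wrong reference. A recent theorem gives the excess risk as $\mathcal C_St^2r^4$ to leading order, where $t$ is the reference displacement and $r$ is the spread of the data. We give a short proof of the full theorem that takes no derivatives. Multiplying out the transport equation shows that the excess risk is exactly $r^4$ times the squared residual of one explicit quadratic expression. A first-order estimate of that expression then yields the coefficient, the uniform remainder, and the bounds for positive and zero coefficient. The only analytic property of the matrix square root that we use is continuity.

## 1 Introduction

A distribution can serve as a regression input once it is encoded by its optimal transport map from a fixed reference (Wang et al., 2013; Moosmüller & Cloninger, 2023). For centered Gaussians the encoding is a symmetric matrix, and the underlying Bures–Wasserstein (BW) geometry is curved (Takatsu, 2011; Bhatia et al., 2019). A response that is linear in the encoding at one reference may therefore be nonlinear at another.

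The main theorem of Anonymous (2027, Theorem 2) measures the resulting loss after the linear predictor has been refitted. Its proof, the only earlier one we know, computes a mixed derivative of the least-squares residual. It differentiates both the normal equations and the transport equation, and expands the transport derivative to second order in $r$. It then extends the residual to $r=0$ as a $C^3$ map into $L^2$, shows that this map vanishes on both coordinate axes, and integrates in two variables.

These steps can be avoided because the transport equation is quadratic. Written in normalized features, its linear terms lie in the fitted span and disappear on refitting. Its quadratic terms already carry the correct power of $r$, so they need only be estimated to first order in $t$.

This note provides:

- An exact formula for the excess risk at every admissible displacement and spread (Theorem 1).
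- A derivation of the local expansion from that formula, with the original hypotheses and all of the original conclusions (Theorem 2). Appendix A contains the entire proof of both theorems.
- As a by-product, the next term of the risk for a signal whose leading coefficient vanishes (Proposition 1).

We take the model and the normalization of the features from Anonymous (2027). Appendix C credits the other ingredients.

## 2 Problem Setup

Let $S\succ0$, $B$ and $H$ be fixed real symmetric $d\times d$ matrices. The data are driven by a random symmetric matrix $U$ that satisfies

$$\|U\|_{\rm op}\le L\ \text{ almost surely},\qquad \operatorname{Cov}\{\operatorname{svec}(U)\}\succ0,$$

where svec lists coordinates in an orthonormal basis of the symmetric matrices. For $r>0$ and $t\in\mathbb R$, put

$$T=I+rU,\qquad D=I+tH,\qquad \Sigma_r=TST,\qquad S_t=DSD.$$

Call $(t,r)$ *admissible* if $T\succ0$ almost surely and $D\succ0$. All sufficiently small pairs are admissible. The optimal transport matrix from the reference $S_t$ to the input covariance $\Sigma_r$ is

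$$A=S_t^{-1/2}\big(S_t^{1/2}\Sigma_rS_t^{1/2}\big)^{1/2}S_t^{-1/2},\qquad\text{so that}\qquad AS_tA=\Sigma_r. \tag{1}$$

The response is $Y_r=\alpha_\star+r\operatorname{tr}(BU)+\epsilon$, with $\mathbb E(\epsilon\mid U)=0$ and $\mathbb E\epsilon^2=\sigma^2$. The risk after refitting is

$$R_r(t)=\inf_{a\in\mathbb R,\;W=W^\top}\mathbb E\big\{Y_r-a-\operatorname{tr}[W(A-I)]\big\}^2 .$$

For a bounded matrix-valued function $Z$ of $U$, let $\Pi_Z$ be the orthogonal projection in $L^2(P_U)$ onto the span of $1$ and the entries of $Z$. Let $\mathcal L(Z)=SZ+ZS$. In an eigenbasis of $S$, this operator multiplies entry $(i,j)$ by $\lambda_i+\lambda_j>0$, so it is invertible.

Unlabeled matrix norms are Frobenius norms. Every $O(\cdot)$ bound holds almost surely and uniformly on a small rectangle $|t|\le t_0$, $0<r\le r_0$. The rectangle and the constants depend only on $S$, $B$, $H$ and the law of $U$.

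## 3 Methodology

### 3.1 An exact formula for the excess risk

Define the normalized feature and its *quadratic defect* by

$$X=\frac{A-D^{-1}}{r},\qquad N=USU-XS_tX. \tag{2}$$

**Theorem 1 (Exact excess risk).** *For every admissible $(t,r)$,*

$$R_r(t)-\sigma^2=r^4\,\big\|(I-\Pi_X)\operatorname{tr}\{B\mathcal L^{-1}(N)\}\big\|_{L^2}^2 . \tag{3}$$

The formula comes from subtracting $S$ from both sides of the transport equation and projecting (Appendix A.1). It does not use the covariance condition on $U$.

### 3.2 From the exact formula to the local expansion

Set

$$K=\mathcal L^{-1}(UHS+SHU),\qquad F=\mathcal L^{-1}\{KSU+USK-U(HS+SH)U\},$$

$$\mathcal C_S=\|(I-\Pi_U)\operatorname{tr}(BF)\|_{L^2}^2 .$$

**Theorem 2 (Local risk expansion; Anonymous, 2027).** *Uniformly on a sufficiently small rectangle,*

$$R_r(t)-\sigma^2=t^2r^4\,\mathcal C_S+O\{t^2r^4(|t|+r)\}. \tag{4}$$

*Moreover:*

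1. *When $\mathcal C_S>0$, the rectangle can be chosen so that $\tfrac12\mathcal C_St^2r^4\le R_r(t)-\sigma^2\le\tfrac32\mathcal C_St^2r^4$.*
2. *When $\mathcal C_S=0$, we have $R_r(t)-\sigma^2=O\{t^2r^4(|t|+r)^2\}$.*

Equation 3 explains the form of $F$. Moving the reference changes $X$ from $U$ to about $U-tK$, and changes $S_t$ from $S$ to about $S+t(HS+SH)$. Each of the three factors of $XS_tX$ thus contributes one of the three terms of $F$. Appendix A.2 proves this with the required error bound.

### 3.3 When the leading coefficient vanishes

For the signal $B=S$, the formula sees only the trace of $N$, which is of second order in $t$. The next result is proved in Appendix B and is not needed for Theorem 2.

**Proposition 1 (The signal $B=S$).** *Let $B=S$ and $g=\tfrac12\|(UH-K)S^{1/2}\|^2$. Then*

$$R_r(t)-\sigma^2=t^4r^4\big\{\|(I-\Pi_U)g\|_{L^2}^2+O(|t|+r)\big\}.$$

## 4 Examples

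**Identity reference.** Write $[U,H]=UH-HU$. At $S=I$ the operator $\mathcal L$ is multiplication by $2$, so

$$K=\tfrac12(UH+HU),\qquad F=\tfrac14[U,[U,H]],\qquad g=\tfrac18\|[U,H]\|^2.$$

Consider the test case of Anonymous (2027), in which $H=\operatorname{diag}(1,-1)$ and $U=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$, with $a,b,c$ independent and uniform on $[-1,1]$. The function $b^2$ is uncorrelated with $a,b,c$ and has variance $4/45$.

For $B=H$ we get $\operatorname{tr}(BF)=2b^2$, which recovers their value $\mathcal C_I=16/45$. For $B=I$ we get $\mathcal C_I=0$, and their theorem supplies only an upper bound. Here $g=b^2$, so Proposition 1 shows that the excess risk is asymptotic to $\tfrac4{45}t^4r^4$. Taking $t=r$ shows that the exponent of $|t|+r$ in part 2 of Theorem 2 cannot be raised.

**Commuting directions.** Suppose that $[U,H]=0$ almost surely. Then $TD^{-1}$ is positive definite and solves the transport equation, whose positive definite solution is unique. Hence $A=TD^{-1}$, which gives $XD=U$ and $N=0$. Theorem 1 returns $R_r(t)=\sigma^2$, as also found by Anonymous (2027).

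## 5 Conclusion and limitations

The local BW risk expansion follows from one exact identity and a first-order perturbation estimate. The identity supplies the factor $r^4$, and the estimate supplies $t^2\mathcal C_S$. The argument relies on the quadratic transport equation of the Gaussian family. Like the original theorem, it concerns bounded perturbations, exactly known covariances and population least squares.

## A Proofs of the risk theorems

### A.1 Proof of Theorem 1

Since $AD=I+rXD$, the equation $AS_tA=\Sigma_r$ reads

$$(I+rXD)\,S\,(I+rDX)=(I+rU)\,S\,(I+rU).$$

Subtract $S$ and divide by $r$ to get

$$XDS+SDX=\mathcal L(U)+rN. \tag{5}$$

Apply the functional $\operatorname{tr}\{B\mathcal L^{-1}(\cdot)\}$. The left side becomes a nonrandom linear combination of the entries of $X$, which $I-\Pi_X$ annihilates. Therefore

$$(I-\Pi_X)\operatorname{tr}(BU)=-r\,(I-\Pi_X)\operatorname{tr}\{B\mathcal L^{-1}(N)\}.$$

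The affine functions of $A$ are the affine functions of $X$, and $\epsilon$ is orthogonal to $L^2(P_U)$. Hence $R_r(t)-\sigma^2=r^2\|(I-\Pi_X)\operatorname{tr}(BU)\|_{L^2}^2$, and Equation 3 follows. ∎

### A.2 Proof of Theorem 2

Put $\Delta=X-U$. Equation 5 with $D=I+tH$, and the definition of $N$, give

$$\mathcal L(\Delta)=-t(XHS+SHX)+rN, \tag{6}$$

$$N=-\Delta S_tU-XS_t\Delta-U(S_t-S)U, \tag{7}$$

where $S_t-S=t(HS+SH)+t^2HSH$.

**The feature moves by $O(|t|)$.** Insert Equation 7 into Equation 6, and use $X=U+\Delta$ in the term $XHS+SHX$. As $U$ and $\mathcal L^{-1}$ are bounded, there is a constant $C$ with

$$\|\Delta\|\le C|t|+C\big(|t|+r+\|rX\|\big)\|\Delta\|.$$

By Equation 1, $rX=A-D^{-1}$ is a continuous function of $(t,rU)$ that vanishes at $(0,0)$. Since $\|rU\|_{\rm op}\le rL$, the coefficient of $\|\Delta\|$ on the right is at most $1/2$ on a small rectangle. Thus $\Delta=O(|t|)$, and Equation 7 gives $N=O(|t|)$.

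**The defect to first order.** Write $\delta=|t|(|t|+r)$. With these two bounds, Equation 6 becomes $\Delta=-tK+O(\delta)$. Equation 7 then becomes

$$N=t\{KSU+USK-U(HS+SH)U\}+O(\delta)=t\mathcal L(F)+O(\delta). \tag{8}$$

**The projection.** Let $x=(1,\operatorname{svec}X)$ and $u=(1,\operatorname{svec}U)$, as column vectors, so that $x=u+O(|t|)$. The covariance condition says that $\mathbb E\,uu^\top$ is invertible, and matrix inversion is Lipschitz near an invertible matrix. For any fixed bounded function $q$ of $U$, it follows that

$$\Pi_Xq=x^\top(\mathbb E\,xx^\top)^{-1}\mathbb E(xq)=\Pi_Uq+O(|t|). \tag{9}$$

Take $q=\operatorname{tr}(BF)$. Because $I-\Pi_X$ is a contraction, Equations 8 and 9 show that $(I-\Pi_X)\operatorname{tr}\{B\mathcal L^{-1}(N)\}$ is within $O(\delta)$ of $t(I-\Pi_U)q$ in $L^2$. By Equation 3,

$$R_r(t)-\sigma^2=t^2r^4\Big\{\sqrt{\mathcal C_S}+O(|t|+r)\Big\}^2 .$$

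Expanding the square gives Equation 4. When $\mathcal C_S>0$, shrinking the rectangle gives part 1. When $\mathcal C_S=0$, the display is part 2. ∎

## B Proof of Proposition 1

Since $\operatorname{tr}\mathcal L(Z)=2\operatorname{tr}(SZ)$, the function projected in Equation 3 is $\tfrac12\operatorname{tr}N$ when $B=S$.

Let $V=XD-U$. Then $AD=T+rV$, and the transport equation becomes

$$VST+TSV^\top+rVSV^\top=0.$$

Multiply by $T^{-1}U$ and take the trace. As $T$ and $U$ commute, we obtain $2\operatorname{tr}(VSU)=-r\operatorname{tr}(T^{-1}UVSV^\top)$. Now $XS_tX=(U+V)S(U+V)^\top$ and $I-rT^{-1}U=T^{-1}$, so

$$-\operatorname{tr}N=2\operatorname{tr}(VSU)+\operatorname{tr}(VSV^\top)=\operatorname{tr}(T^{-1}VSV^\top). \tag{10}$$

Appendix A.2 gives $V=\Delta+tXH=t(UH-K)+O(\delta)$. Together with $T^{-1}=I+O(r)$, this yields

$$\tfrac12\operatorname{tr}N=-t^2\{g+O(|t|+r)\}.$$

Substitute this into Equation 3 and apply Equation 9 with $q=g$. ∎

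## C Further connections to earlier work

**The original argument.** The matrix $X$ is the feature $\Phi_{t,r}$ of Anonymous (2027, Appendix F.3), introduced there to keep the Gram matrix nonsingular. We use it for that purpose in Equation 9. That paper also formulates the principle that refitting removes any term in the feature span. What we add is to apply this principle to the exact Equation 5, before any expansion.

**Quadratic matrix equations.** Bhatia et al. (2019) describe Gaussian transport through a Riccati equation and explain the role of $\mathcal L$ in the BW metric. Our bound $\Delta=O(|t|)$ inverts the linear part of such an equation and absorbs the small remaining terms. This is a standard device in matrix perturbation theory (Stewart, 1973; Sun, 1998).

**Curvature and linearized transport.** On a general manifold, the effect of moving the base point of the logarithm is given by the neighboring-log series (Pennec, 2019). Anonymous (2027) uses that series to interpret the bias as a curvature effect. Equation 5 is an exact relation between the two sets of logarithmic coordinates in the BW case. The sign $\operatorname{tr}N\le0$ in Equation 10 reflects the known fact that the linearized transport distance is at least the Wasserstein distance (Moosmüller & Cloninger, 2023).
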